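\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[tm]{Remark}
\newtheorem{ex}[tm]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spd}{sp}

\begin{document}
\title{The Total Rotation of Eigenspaces of Parameter Dependent Matrix Pairs with a Relative Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the eigenspace of the $k$ lowest eigenvalues of a positive definite pair $(H_b+\kappa H_e,M)$, with $H_e\ge0$ of rank $r$, travels as the penalty $\kappa$ runs from $0$ to $\infty$. If $\lambda_{k+1}\ge\frac32\lambda_k$ throughout, then the length of its path in the changing energy scalar product is at most $\pi r$, whatever the dimension and the norms of the matrices. This bound is sharp. For any fixed relative gap, the worst length is of order $\min\{r,\sqrt{rD}\}$ when the product of the $k$ eigenvalues grows by a factor of at most $e^D$. Under a relative gap we also bound the length by the degrees when both matrices are polynomials in $\kappa$ with positive semidefinite coefficients.
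\end{abstract}
\maketitle

\section{Introduction and motivation}

The subject of this paper is the distance covered by a spectral subspace along a whole family of perturbations. The model is the penalty family of $n\times n$ Hermitian pairs
\begin{equation}\label{pen}
(H_\kappa,M),\qquad H_\kappa=H_b+\kappa H_e,\qquad H_b,M>0,\quad H_e\ge0,\quad \rank H_e=r .
\end{equation}
Let $\cX_1(\kappa)$ be the eigenspace of the $k$ lowest eigenvalues. Add up the angles by which it turns in infinitesimal steps, measuring each in the current energy scalar product $x^*H_\kappa y$, and call the sum $L_H(\cX_1)$. We prove that
\begin{equation}\label{intro1}
L_H(\cX_1)\le\pi\min\{r,n-k\}\qquad\text{if }\ \lambda_{k+1}(\kappa)\ge\tfrac32\lambda_k(\kappa)\ \text{ for all }\kappa>0 .
\end{equation}
So each penalized constraint is responsible for at most half a turn. No norm or condition number enters, and the gap may drift over any number of orders of magnitude. The bound is sharp for all $n,k,r$ with $k+r\le n$. If only $\lambda_{k+1}\ge\rho\lambda_k$ with $1<\rho<3/2$, it holds with an explicit extra factor of order $(\rho-1)^{-1/2}$.

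The question is suggested by the work of Grubi\v si\'c, Truhar and Veseli\'c \cite{GTV}. They compare two pairs by a relative $\sin\Theta$ theorem, and they argue from the asymptotics of \eqref{pen} as $\kappa\to\infty$ that rotations should be measured in a matrix dependent scalar product. The later theorems of this kind \cite{GTM,GMT,MTK} also compare two pairs, and \cite{G,WE} give rates of convergence in the large coupling limit. One can apply the Frobenius norm estimate of \cite{GTV} to infinitesimal steps and integrate. For a fixed relative gap this gives a bound of order $\sqrt r\,\log(\kappa_1/\kappa_0)$ on $[\kappa_0,\kappa_1]$, in the $M$-scalar product. It diverges on the half-line, because it allows every step to be a worst one.

The closest results on path length that we know come from adiabatic quantum computation, where the length governs the cost of following an eigenvector \cite{BKS}. Chiang, Xu and Somma \cite{CXS} bound the Euclidean length of the ground state path of a linear interpolation between $H_0$ and $H_1$ by a multiple of $(\|H_1-H_0\|/\Delta)^{1/2}$, where $\Delta$ is the absolute gap. Han and Choi \cite{HC} treat ground spaces and take the profile of the gap into account. These bounds depend on the size of the perturbation. We borrow from \cite{CXS} the idea of controlling the squared speed by a second derivative of eigenvalues. To remove the size of the perturbation, we combine it with the fact that the exponents of $\kappa$ are integers. In form, \eqref{intro1} resembles Spijker's lemma \cite{S,WT}, which bounds the length of a rational curve by its degree. Eigenspaces, however, are not rational functions of $\kappa$ in general.

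We go beyond \eqref{intro1} in two directions. First, the mass matrix may be penalized too, and there may be several powers of $\kappa$. Theorem \ref{both} covers pairs of matrix polynomials with positive semidefinite coefficients and a relative gap. Its constant is asymptotically sharp for large gaps.

Second, in discretized problems $r$ is large, while the low eigenvalues often change by a moderate factor. Let $e^D$ be the factor by which $\lambda_1\cdots\lambda_k$ grows along \eqref{pen}. For each fixed relative gap, the largest possible total rotation has the exact order $\min\{r,\sqrt{rD}\}$ (Theorem \ref{growth} and Example \ref{star}). When $M$ is semidefinite of rank $k$, so that the gap is infinite, the supremum is exactly $2r\arccos e^{-D/(2r)}$ (Theorem \ref{infinite}).

\section{Notation and the general setting}

\subsection{Admissible families}
We call a family of $n\times n$ Hermitian pairs
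\[
H_\kappa=\sum_{\nu\ge0}\kappa^\nu H^{(\nu)},\qquad M_\kappa=\sum_{\nu\ge0}\kappa^\nu M^{(\nu)}
\]
\emph{admissible} if the sums are finite, all coefficients are positive semidefinite, and $H_\kappa,M_\kappa>0$ for $\kappa>0$. The eigenvalues of $H_\kappa x=\lambda M_\kappa x$ are $\lambda_1\le\dots\le\lambda_n$. We fix $1\le k<n$, an interval $J\subset(0,\infty)$ and $\rho>1$, and assume
\begin{equation}\label{gap}
\lambda_{k+1}(\kappa)\ge\rho\,\lambda_k(\kappa),\qquad\kappa\in J .
\end{equation}
The spectral subspaces $\cX_1$ of $\lambda_1,\dots,\lambda_k$ and $\cX_2$ of $\lambda_{k+1},\dots,\lambda_n$ then depend smoothly on $\kappa\in J$. They are orthogonal with respect to both $H_\kappa$ and $M_\kappa$. Put
\[
d_H=\min\{\deg\det H_\kappa,\ (n-k)\deg H_\kappa\},\qquad
d_M=\min\{\deg\det M_\kappa,\ k\deg M_\kappa\}.
\]
For \eqref{pen} we have $d_H=\min\{r,n-k\}$ and $d_M=0$.

We use the variable $t=\log\kappa$, write a dot for $d/dt$, and often drop the index $\kappa$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle X,Y\rangle=\tr X^*Y$.

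\subsection{Length in a changing scalar product}
Let $\cX(t)$ be a smooth family of subspaces and $G(t)$ a smooth family of positive definite matrices. The \emph{speed} and the \emph{total rotation} of $\cX$ are
\[
\spd_G(\cX)=\lim_{h\to0}\frac{\|\sin\Theta_{G(t)}(\cX(t),\cX(t+h))\|_F}{|h|},\qquad
L_G(\cX)=\int_{\log J}\spd_G(\cX)\,dt ,
\]
where $\Theta_G$ denotes the canonical angles in the scalar product $x^*Gy$. The total rotation does not depend on the parametrization.

To compute the speed, take a smooth basis of $\cX$ which is $G$-orthonormal at the given instant. Then $\spd_G(\cX)^2$ is the sum of the squared $G$-norms of the components of its derivatives that are $G$-orthogonal to $\cX$. Our upper bounds hold a fortiori with the spectral norm in place of the Frobenius norm.

\subsection{Two scalar lemmas}
Let $\{y\}$ denote the fractional part of $y$, and put
\[
V(y)=\{y\}(1-\{y\}).
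\]
The first lemma is the familiar lower bound for the variance of an integer valued random variable.

\begin{lem}\label{variance}
Let $P\neq0$ be a polynomial with nonnegative coefficients, and let $y$ and $W$ be the first and second derivatives of $\log P(e^t)$ at some point. Then $0\le y\le\deg P$ and $W\ge V(y)$.
\end{lem}

\begin{proof}
If $P(\kappa)=\sum p_\nu\kappa^\nu$, then $y$ and $W$ are the mean and the variance of the distribution which gives $\nu$ the weight $p_\nu\kappa^\nu/P(\kappa)$. With $m=\lfloor y\rfloor$, the function $(\nu-m)(\nu-m-1)$ is nonnegative on the integers, and its mean is $W-V(y)$.
\end{proof}

\begin{lem}\label{integrate}
Let $d\ge0$ be an integer. On an interval, let $y$ be a $C^1$ function with values in $[0,d]$ and let $S\ge0$ be continuous. If $\dot y\ge\gamma_1V(y)+\gamma_2S^2$ with constants $\gamma_1,\gamma_2>0$, then
\[
\int S\,dt\le\frac{\pi d}{2\sqrt{\gamma_1\gamma_2}} .
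\]
\end{lem}

\begin{proof}
The function $y$ is nondecreasing. So the set where it is an integer consists of finitely many points and intervals, and $S=0$ on those intervals. Elsewhere $2\sqrt{\gamma_1\gamma_2}\,S\le\dot y/\sqrt{V(y)}$. Finally, $\int_0^dV(y)^{-1/2}dy=\pi d$.
\end{proof}

\section{The main result}

The argument has three parts.
\begin{enumerate}
\item We express the speeds of $\cX_1$ and $\cX_2$ in an eigenbasis.
\item We construct an increasing function with values in $[0,d_H+d_M]$ whose derivative controls these speeds.
\item We apply Lemma \ref{integrate} to this function.
\end{enumerate}
Afterwards we refine the result for the family \eqref{pen}.

\subsection{The first step: the speeds}\label{step1}
Fix an instant $t$ and an $M$-orthonormal eigenbasis $x_1,\dots,x_n$ at that instant. The vectors $z_l=x_l/\sqrt{\lambda_l}$ are $H$-orthonormal. Extend the first $k$ vectors $x_l$ to a smooth basis of $\cX_1$ and the others to a smooth basis of $\cX_2$. Extend the $z_l$ as the same constant multiples of the $x_l$.

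From now on $i\le k<j$. Put
\[
q_{ji}=\sqrt{\lambda_i/\lambda_j}\le\rho^{-1/2},\qquad a_{ji}=z_j^*\dot Hz_i,\qquad b_{ji}=x_j^*\dot Mx_i ,
\]
and define $u_{ji}$ and $v_{ji}$ by
\[
\dot z_i\equiv-\sum_ju_{ji}z_j\pmod{\cX_1},\qquad
\dot x_j\equiv-\sum_i\overline{v_{ji}}\,x_i\pmod{\cX_2}.
\]
In the other normalization this reads
\begin{equation}\label{vel}
\dot x_i\equiv-\sum_jq_{ji}u_{ji}x_j\pmod{\cX_1},\qquad
\dot z_j\equiv-\sum_iq_{ji}\overline{v_{ji}}\,z_i\pmod{\cX_2}.
\end{equation}
We drop the indices, and an unmarked sum runs over all pairs $(j,i)$. Thus
\begin{equation}\label{speeds}
\spd_H(\cX_1)^2=\sum|u|^2,\qquad \spd_M(\cX_1)^2=\sum q^2|u|^2,\qquad \spd_M(\cX_2)^2=\sum|v|^2 .
\end{equation}
Differentiating the identities $z_j^*Hz_i=0$ and $x_j^*Mx_i=0$ gives
\begin{equation}\label{ab}
a=u+qv,\qquad b=qu+v .
\end{equation}

\subsection{The second step: a monotone quantity}
For any bases $X$ of $\cX_1(t)$ and $Y$ of $\cX_2(t)$ set
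\begin{equation}\label{y}
y(t)=\tr\big[(Y^*HY)^{-1}Y^*\dot HY\big]+\tr\big[(X^*MX)^{-1}X^*\dot MX\big].
\end{equation}
This does not depend on the choice of the bases. If $M$ is constant, $y$ is the derivative of $\log(\lambda_{k+1}\cdots\lambda_n)$.

\begin{lem}\label{monotone}
For an admissible family satisfying \eqref{gap} we have $0\le y\le d_H+d_M$. At each instant there is a number $p\ge0$ such that
\begin{align}
\dot y&=p+\sum(1-q^2)\big(|u|^2+|v|^2\big),\label{ydot}\\
V(y)&\le p+\sum\big(|a|^2+|b|^2\big).\label{Vy}
\end{align}
\end{lem}

\begin{proof}
Freeze $X=[x_1,\dots,x_k]$ and $Y=[z_{k+1},\dots,z_n]$ at the given instant, and let
\[
P(\kappa)=\det(Y^*H_\kappa Y)\,\det(X^*M_\kappa X).
\]
Both factors have nonnegative coefficients. To see this, write each matrix coefficient as a sum of positive semidefinite matrices of rank one and apply the Cauchy--Binet formula. At the given instant the first derivative of $\log P(e^t)$ is $y$. By Lemma \ref{variance}, its second derivative $W$ satisfies $W\ge V(y)$.

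The same lemma shows that the first term of \eqref{y} lies between $0$ and $(n-k)\deg H_\kappa$. Since $\dot H\ge0$, this term is also at most
\[
\sum_{l=1}^nz_l^*\dot Hz_l=\tr H^{-1}\dot H\le\deg\det H_\kappa .
\]
The second term is treated in the same way, so $0\le y\le d_H+d_M$.

Next,
\[
\begin{bmatrix}H&\dot H\\ \dot H&\ddot H\end{bmatrix}
=\sum_\nu\kappa^\nu\begin{bmatrix}1&\nu\\ \nu&\nu^2\end{bmatrix}\otimes H^{(\nu)}\ge0 ,
\]
and hence $\ddot H\ge\dot HH^{-1}\dot H$. As $H^{-1}=\sum_lz_lz_l^*$, the contribution of the first factor of $P$ to $W$ is
\[
\tr Y^*\ddot HY-\|Y^*\dot HY\|_F^2\ \ge\ \sum_{j>k}\sum_{l=1}^n|z_j^*\dot Hz_l|^2-\|Y^*\dot HY\|_F^2=\sum|a|^2 .
\]
Likewise the second factor contributes at least $\sum|b|^2$. Therefore
\[
p:=W-\sum(|a|^2+|b|^2)
\]
is nonnegative, and \eqref{Vy} holds.

The derivative $\dot y$ is the sum of $W$ and of the terms caused by the motion of the bases. A motion of a basis within its own span does not change \eqref{y}. The motions \eqref{vel} leave $Y^*HY$ and $X^*MX$ unchanged to first order, because $\cX_1$ and $\cX_2$ are orthogonal. So they act only through $Y^*\dot HY$ and $X^*\dot MX$, and
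\[
\dot y=W-2\re\sum q\,(\bar va+u\bar b).
\]
By \eqref{ab},
\[
|a|^2-2q\re\bar va=|u|^2-q^2|v|^2,\qquad |b|^2-2q\re u\bar b=|v|^2-q^2|u|^2 .
\]
Adding these identities gives \eqref{ydot}.
\end{proof}

\subsection{The bounds on the total rotation}
Define
\[
c(\rho)=1\quad\text{for }\rho\ge\tfrac32,\qquad
c(\rho)=\frac{2\rho-1}{\sqrt{8(\rho-1)}}\quad\text{for }1<\rho<\tfrac32 .
\]

\begin{tm}\label{main}
Let $(H_\kappa,M)$ be an admissible family with constant $M$ which satisfies \eqref{gap}. Then
\[
L_H(\cX_1)\le c(\rho)\,\pi d_H,\qquad L_M(\cX_1)\le\frac{c(\rho)}{\sqrt\rho}\,\pi d_H .
\]
In particular, \eqref{intro1} holds.
\end{tm}

\begin{proof}
Here $d_M=0$ and $b=0$, so \eqref{ab} gives $v=-qu$ and $a=(1-q^2)u$. Let $\tau=\max\{\frac12,\frac1{2\rho-1}\}$, so that $\tau<1$. By Lemma \ref{monotone},
\[
\dot y-\tau V(y)\ge\sum\big[1-q^4-\tau(1-q^2)^2\big]|u|^2 .
\]
The bracket equals $1-\tau+q^2\big(2\tau-(1+\tau)q^2\big)$. This is at least $1-\tau$, because $q^2\le1/\rho\le2\tau/(1+\tau)$. Hence
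\[
\dot y\ge\tau V(y)+(1-\tau)\spd_H(\cX_1)^2 .
\]
Since $2\sqrt{\tau(1-\tau)}=1/c(\rho)$, Lemma \ref{integrate} gives the first bound. The second follows from it by \eqref{speeds}.
\end{proof}

\begin{rem}
For constant $M$ the quantity $\|\sin\Theta_M\|_F$ is a metric and $L_M$ is its arc length. So, for $d_H\ge1$ and $\delta>0$, the interval $J$ can be cut into $\lceil c(\rho)\pi d_H/(\delta\sqrt\rho)\rceil$ pieces, on each of which $\cX_1$ varies by at most $\delta$. The theorem also applies to an interior group of eigenvalues with a relative gap on both sides. Its spectral projection is a difference of two projections of the above kind, so its $L_M$ is at most the sum of the two bounds.
\end{rem}

When both matrices move, identity \eqref{ydot} selects the scalar products for us. It measures the lower subspace by $H_\kappa$ and the upper one by $M_\kappa$.

\begin{tm}\label{both}
Every admissible family $(H_\kappa,M_\kappa)$ with the gap \eqref{gap} satisfies
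\[
\int_{\log J}\sqrt{\spd_H(\cX_1)^2+\spd_M(\cX_2)^2}\;dt\le\frac{\pi\,(d_H+d_M)}{1-\rho^{-1/2}} .
\]
\end{tm}

\begin{proof}
Let $S$ be the integrand and let $\theta=\rho^{-1/2}$. By \eqref{ab} we have $|a|^2+|b|^2\le(1+\theta)^2(|u|^2+|v|^2)$. Lemma \ref{monotone} therefore gives
\[
\dot y\ge p+(1-\theta^2)S^2,\qquad V(y)\le p+(1+\theta)^2S^2 .
\]
It follows that
\[
\dot y\ge\frac{1-\theta}{2(1+\theta)}\,V(y)+\frac{1-\theta^2}{2}\,S^2 ,
\]
and Lemma \ref{integrate} applies with $2\sqrt{\gamma_1\gamma_2}=1-\theta$.
\end{proof}

\subsection{Taking the growth of the eigenvalues into account}
We return to the family \eqref{pen}, with $r\ge1$ and $J=(0,\infty)$. Assume $k+r\le n$. Then $\lambda_k(\kappa)\le\lambda_{k+r}(0)$, so the \emph{growth}
\[
D=\lim_{\kappa\to\infty}\sum_{i=1}^k\log\frac{\lambda_i(\kappa)}{\lambda_i(0)}
\]
is finite.

We use a moving frame, in the manner of Kato's adiabatic transport \cite{K}. Let $Z=[Z_1\ Z_2]$ be smooth, with $\Ran Z_1=\cX_1$, $\Ran Z_2=\cX_2$ and $Z^*HZ=I$. Put $N=Z^*\dot HZ$ and $\Gamma=Z^{-1}\dot Z$, so that $\Gamma+\Gamma^*=-N$. Multiply each $Z_l$ on the right by a unitary solution of $\dot U=-\frac12(\Gamma_{ll}-\Gamma_{ll}^*)U$. This makes the diagonal blocks of $\Gamma$ Hermitian, and we can write
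\[
N=\begin{bmatrix}B&C^*\\ C&A\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}-B/2&R^*\\ -K&-A/2\end{bmatrix},\qquad K=C+R .
\]
Here $\spd_H(\cX_1)=\|K\|_F$. Since $\dot H=\kappa H_e$, we have $0\le N\le I$, $\rank N=r$, and $N\to0$ as $t\to-\infty$.

From $\ddot H=\dot H$ we get $\dot N=N+\Gamma^*N+N\Gamma$, that is,
\begin{align}
\dot A&=A-A^2+CR^*+RC^*,\label{A}\\
\dot B&=B-B^2-C^*K-K^*C,\label{B}\\
\dot C&=C-\tfrac32AC-AR+(R-\tfrac12C)B .\label{C}
\end{align}
The product $\lambda_1\cdots\lambda_k$ equals $1/\det(Z_1^*MZ_1)$. As $Z_1^*MZ_2=0$, its logarithmic derivative is $-2\tr\Gamma_{11}=\tr B$. Thus
\begin{equation}\label{D}
\int_\R\tr B\,dt=D .
\end{equation}

\begin{tm}\label{growth}
Let the family \eqref{pen} satisfy $k+r\le n$ and \eqref{gap} on $J=(0,\infty)$. Then
\[
L_H(\cX_1)\le11\Big(\frac{\rho}{\rho-1}\Big)^3\min\big\{r,\sqrt{rD}\big\}.
\]
\end{tm}

\begin{proof}
For $D\ge r$ this follows from Theorem \ref{main}, because $c(\rho)\le\rho/(\rho-1)$. So let $D\le r$, and put
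\[
\varepsilon=\frac1{\rho-1},\qquad s=\|C\|_F,\qquad g=\|A-A^2\|_2+\|B\|_2 .
\]
At each instant, up to common unitary factors on both sides, $K$, $C$ and $R$ are the matrices with the entries $u$, $(1-q^2)u$ and $q^2u$ of Section \ref{step1}. Consequently
\[
\langle C,R\rangle\ge0,\qquad \|R\|_F\le\varepsilon s,\qquad \|K\|_F\le(1+\varepsilon)s .
\]
Also $N^2\le N$ gives $C^*C\le B$, so $\|C\|_2^2\le\|B\|_2$.

We first bound $s$ and $g$ in $L^2$. The trace of \eqref{B} gives $\tr\dot B\le\tr B-2s^2$. The trace of \eqref{A} gives $\tr\dot A\ge\tr(A-A^2)$, and hence $\int\tr(A-A^2)\,dt\le r$. Using \eqref{D}, $\|A-A^2\|_2\le\frac14$ and $\|B\|_2\le1$, we obtain
\[
\int_\R s^2\,dt\le\frac D2,\qquad\int_\R g^2\,dt\le\frac r2+2D .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{Q}
Q:=\int_\R gs\,dt\le\tfrac12\sqrt{D(r+4D)}\le\tfrac12\sqrt{5rD}.
\end{equation}

It remains to bound $\int s\,dt$ by $Q$. The reason this is possible is that, where $g$ is small, one part of $C$ grows exponentially and the rest decays exponentially. The growing part is $F=(I-A)C$. Let $f=\|F\|_F$, so that $f\le s$. By \eqref{A} and \eqref{C},
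\[
\dot F-F=-(A-A^2)(\tfrac52C+R)+(I-A)(R-\tfrac12C)B-(CR^*+RC^*)C .
\]
The right side has Frobenius norm at most $3(1+\varepsilon)gs$. Next, \eqref{C} and $AC=C-F$ give
\[
\re\langle C,\dot C\rangle=-\tfrac12s^2-\langle C,R\rangle+\re\langle F,\tfrac32C+R\rangle+\re\langle C,RB\rangle-\tfrac12\langle C,CB\rangle .
\]
The functions $f$ and $s$ are locally Lipschitz, and their derivatives vanish almost everywhere on their zero sets. So, almost everywhere,
\[
\dot f\ge f-3(1+\varepsilon)gs,\qquad
\dot s\le-\tfrac12s+(\tfrac32+\varepsilon)f+\varepsilon gs .
\]
Both functions tend to $0$ as $t\to-\infty$. Since $s\in L^2$, they also tend to $0$ along a sequence $t\to+\infty$. Integration gives $\int f\,dt\le3(1+\varepsilon)Q$, and then
\[
\int_\R s\,dt\le(3+2\varepsilon)\int_\R f\,dt+2\varepsilon Q\le9(1+\varepsilon)^2Q .
\]
Therefore $L_H(\cX_1)\le9(1+\varepsilon)^3Q$. The claim follows from \eqref{Q}, since $9\sqrt5/2<11$.
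\end{proof}

\subsubsection{The case of an infinite gap}
Suppose now that $M$ in \eqref{pen} is only positive semidefinite, of rank $k$. The pair has $k$ finite eigenvalues, with the eigenspace $\cX_1=\Ran(H_\kappa^{-1}M)$. Its $H_\kappa$-orthogonal complement $\cX_2=\Ker M$ does not move. The derivation of \eqref{A}--\eqref{D} is unchanged, and now $R=0$ and $K=C$. In this case the extremal problem can be solved exactly. We will use the elementary integral
\begin{equation}\label{int}
\int_0^1\sqrt{\frac{\alpha}{(1+\alpha\sigma)(1-\sigma)}}\;d\sigma=2\arccos\frac1{\sqrt{1+\alpha}},\qquad\alpha>0 .
\end{equation}

\begin{tm}\label{infinite}
Let $H_\kappa$ be as in \eqref{pen}, let $M\ge0$ have rank $k$, and let the growth $D$ be finite. Then, on $J=(0,\infty)$,
\[
L_H(\cX_1)\le2r\arccos e^{-D/(2r)} .
\]
\end{tm}

\begin{proof}
We have $\dot A=A-A^2$ and $A(-\infty)=0$. After a constant unitary change of $Z_2$, the matrix $A$ is therefore diagonal for all $t$. It has at most $r$ nonzero entries $\sigma_l$. Each of them solves $\dot\sigma=\sigma(1-\sigma)$ and increases from $0$ to $1$.

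Let $c_l$ be the corresponding rows of $C$. Since $N\ge0$, the other rows vanish and $B\ge\sum_lc_l^*c_l/\sigma_l$. With $D_l=\int|c_l|^2\sigma_l^{-1}dt$ we thus have
\[
\sum_lD_l\le D,\qquad L_H(\cX_1)\le\sum_l\int_\R|c_l|\,dt .
\]
The function $x\mapsto\arccos e^{-x/2}$ is increasing and concave. So it suffices to prove $\int|c_l|\,dt\le2\arccos e^{-D_l/2}$ for each $l$.

Write $c=c_l$ and $\sigma=\sigma_l$. By \eqref{C}, $\dot c=(1-\frac32\sigma)c-\frac12cB$. This equation is linear, so we may assume that $c$ never vanishes. Regard $\beta=|c|/(\sigma\sqrt{1-\sigma})$ as a function of $\sigma$. Then
\[
D_l=\int_0^1\beta^2\,d\sigma,\qquad\int_\R|c|\,dt=\int_0^1\frac{\beta\,d\sigma}{\sqrt{1-\sigma}},
\]
and
\[
\frac d{dt}\log\beta^2=-\frac{cBc^*}{|c|^2}\le-\frac{|c|^2}{\sigma}=-\beta^2\dot\sigma .
\]
The last inequality says that $\beta^{-2}-\sigma$ is nondecreasing.

Choose $\alpha$ with $\log(1+\alpha)=D_l$ and put $\beta_0^2=\alpha/(1+\alpha\sigma)$. Then $\beta^2-\beta_0^2$ has integral zero and $\beta^{-2}-\beta_0^{-2}$ is nondecreasing. Hence there is $\sigma_*\in(0,1)$ such that $\beta\ge\beta_0$ to the left of $\sigma_*$ and $\beta\le\beta_0$ to the right. The weight $w=1/(2\beta_0\sqrt{1-\sigma})$ is increasing, so
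\[
\int_0^1\frac{\beta-\beta_0}{\sqrt{1-\sigma}}\,d\sigma\le\int_0^1(\beta^2-\beta_0^2)\,w\,d\sigma\le w(\sigma_*)\int_0^1(\beta^2-\beta_0^2)\,d\sigma=0 .
\]
Formula \eqref{int} completes the proof.
\end{proof}

\section{Examples and sharpness}

In all examples $J=(0,\infty)$.

\subsection{Sharpness in the energy norm}
The extremal family consists of one heavy mass and $r$ light ones, which the penalty ties to it one after another.

\begin{ex}\label{star}
Fix $r\ge1$, $D>0$ and $\rho>1$. Put $\alpha=e^{D/r}-1$ and $\alpha_l=\alpha(1+\alpha)^{l-1}$. For $\vartheta>1$ and $0\le\mu\le\alpha$ define a family on $\C^{r+1}$ by
\[
\xi^*H_\kappa\xi=|\xi_0|^2+\sum_{l=1}^r\alpha_l\Big(|\xi_l|^2+\frac{\kappa}{\vartheta^l}\,|\xi_l-\xi_0|^2\Big),\qquad M=\diag(1,\mu,\dots,\mu),
\]
and take $k=1$. Here $\rank H_e=r$.

First let $\mu=0$. Then $\cX_1$ is spanned by $\xi=(1,\sigma_1,\dots,\sigma_r)^T$, where $\sigma_l=\kappa/(\kappa+\vartheta^l)$. The vector $H_\kappa\xi$ is supported on the zeroth coordinate, so $\dot\xi$ is $H_\kappa$-orthogonal to $\xi$. Hence
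\[
\spd_H(\cX_1)^2=\frac{\dot\xi^*H_\kappa\dot\xi}{\xi^*H_\kappa\xi}=\frac{\sum_l\alpha_l\sigma_l^2(1-\sigma_l)}{1+\sum_l\alpha_l\sigma_l}.
\]
Fix a small $\delta>0$ and consider the $r$ windows $\delta\le\sigma_l\le1-\delta$. They are disjoint for large $\vartheta$. As $\vartheta\to\infty$, on the $l$th window $\sigma_m\to1$ for $m<l$ and $\sigma_m\to0$ for $m>l$. The squared speed there tends uniformly to $\alpha\sigma_l^2(1-\sigma_l)/(1+\alpha\sigma_l)$. Now use $dt=d\sigma_l/(\sigma_l(1-\sigma_l))$ and \eqref{int}. For small $\delta$ and large $\vartheta$, the rotation accumulated on the windows is arbitrarily close to
\begin{equation}\label{lower}
2r\arccos e^{-D/(2r)} .
\end{equation}

Next fix $\delta$ and $\vartheta$, and let $\mu>0$ be small. The space $\cX_1$ belongs to the simple largest eigenvalue of $H_\kappa^{-1}M$, so it is smooth in $(\kappa,\mu)$ up to $\mu=0$. The rotation on the compact windows therefore changes arbitrarily little. Testing with the vector $(1,\dots,1)^T$ and with the subspace $\xi_0=0$ gives, for all $\kappa$,
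\[
1=\lambda_1(0)\le\lambda_1(\kappa)\le(1+\alpha)^r=e^D,\qquad\lambda_2(\kappa)\ge\alpha/\mu .
\]
So the growth is at most $D$, and \eqref{gap} holds for small $\mu$.

To obtain any $k$ and $n\ge k+r$, append decoupled coordinates: $k-1$ with stiffness $1$ and mass $1$, and $n-k-r$ with stiffness $\alpha$ and mass $\mu$. For all such $n,k,r$ we conclude the following.
\begin{enumerate}
\item Letting $D\to\infty$, the supremum of $L_H(\cX_1)$ over the families \eqref{pen} with the gap \eqref{gap} is exactly $\pi r$, for every $\rho\ge3/2$.
\item The number \eqref{lower} is at least $2r\sqrt{1-e^{-D/r}}\ge\frac32\min\{r,\sqrt{rD}\}$. So Theorem \ref{growth} is sharp up to a factor which depends only on $\rho$.
\item The case $\mu=0$ shows that Theorem \ref{infinite} is sharp for all $r$ and $D$.
\end{enumerate}
Only one canonical angle is nonzero here, so these conclusions also hold in the spectral norm.
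\end{ex}

\begin{ex}[Both matrices move]
Let $(H'_\kappa,M')$ and $(H''_\kappa,M'')$ be two families from Example \ref{star}, with $k=1$, ranks $r'$ and $r''$, and the same $\mu>0$. Put
\[
H_\kappa=\sqrt\mu\,H'_\kappa\oplus M'',\qquad M_\kappa=M'\oplus\sqrt\mu\,H''_{\kappa/T},\qquad k=1+r'' ,
\]
with $T$ so large that the windows of the two summands are disjoint. Uniformly in $\kappa$, the lowest $k$ eigenvalues are $O(\mu^{1/2})$ and the others are at least a constant times $\mu^{-1/2}$. So \eqref{gap} holds with any given $\rho$ for small $\mu$.

We have $d_H=r'$ and $d_M=r''$. The first summand contributes to $\spd_H(\cX_1)$ and the second to $\spd_M(\cX_2)$. By Example \ref{star}, the integral in Theorem \ref{both} can be made larger than any number below $\pi(d_H+d_M)$. That theorem is therefore sharp up to the factor $(1-\rho^{-1/2})^{-1}$, which tends to $1$ as $\rho\to\infty$.
\end{ex}

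\subsection{The dependence on the gap}
Let $w_0,w_1\in\R^2$ be unit vectors at an angle $\varphi\in(0,\pi/2)$, and let $h_\kappa=w_0w_0^*+\kappa w_1w_1^*$. The upper unit eigenvector $w(\kappa)$ of $h_\kappa$ moves from $w_0$ to $w_1$. Both examples below are admissible families built from $h_\kappa$, with $M=I$.

\begin{ex}[The fixed scalar product]
Let $\sin\varphi=\rho^{-1/2}$. The lower eigenvalue of $h_\kappa$ is at most $1/\rho$ and the upper one is at least $1$. So $H_\kappa=\bigoplus_{l=1}^rh_{\kappa/\vartheta^l}$ satisfies \eqref{gap} with $k=r=d_H$. As $\vartheta\to\infty$ the blocks turn at separate times, and hence $\liminf L_M(\cX_1)\ge r\varphi\ge r/\sqrt\rho$. For $\rho\ge3/2$, the second bound of Theorem \ref{main} is thus sharp within the factor $\pi$.
\end{ex}

\begin{ex}[Small gaps]
Let $\varphi=\pi/3$. Then $\det h_\kappa/(\tr h_\kappa)^2\le3/16$, so the eigenvalues of $h_\kappa$ satisfy $\nu_2\ge3\nu_1$. Let $H_\kappa$ be the restriction of
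\[
h_\kappa\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes h_\kappa
\]
to the symmetric tensors of order $m$. Its eigenvalues are $l\nu_2+(m-l)\nu_1$ for $0\le l\le m$. With $n=m+1$ and $k=m$ we have $d_H=1$, and \eqref{gap} holds with $\rho=3m/(3m-2)$.

The top eigenvector is $w^{\otimes m}$. Its Euclidean speed $\sqrt m\,|\dot w|$ is also that of its orthogonal complement $\cX_1$. Hence
\[
L_H(\cX_1)\ge L_M(\cX_1)\ge\frac\pi3\sqrt m>\frac{0.85}{\sqrt{\rho-1}} .
\]
For comparison, $\pi c(\rho)\sqrt{\rho-1}\to\pi/\sqrt8<1.12$ as $\rho\to1$. So $c(\rho)$ has the right order in Theorem \ref{main}. We have not determined the best constant for $1<\rho<3/2$, and we do not claim that $3/2$ is the smallest ratio for which \eqref{intro1} holds.
\end{ex}

\end{document}
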